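# Networks that guarantee equilibrium in multi-strategy games with conformists, rebels, and stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which networks admit a pure strategy Nash equilibrium for *every* placement of conformists, rebels, and stubborn agents, when there are $m\ge3$ strategies. The complete networks on $mL+1$ nodes, $L\ge1$, are known examples. We find a second family. The complete network on $mL+2$ nodes with a maximum matching removed has the property exactly when $m$ is odd and $L$ is one or even, or when $m$ is even and $L\le3$. For $m=3$ and $m=4$, we prove that there is no other connected example with at least two nodes. For every $m\ge3$, we prove that there is no other connected example with at least 2500 nodes. This bound does not depend on $m$, so only finitely many pairs of a connected network and a number $m\ge3$ are left undecided.

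## 1. Introduction

Games that mix coordination with anti-coordination often have no pure strategy Nash equilibrium (PNE). One conformist linked to one rebel is already an example, and deciding existence on a given network is NP-complete even with two strategies (Cao and Yang, 2014). Most existence results therefore restrict where the types are located, through conditions such as homophily or cohesiveness (Zhang et al., 2018; Arditti et al., 2021; Cao et al., 2026). The links in a population, however, are usually easier to observe than the preferences of its members. This raises the question of when the links alone guarantee an equilibrium.

The closest work is Pei et al. (2026), who study the $m$-strategy game with conformists, rebels, and stubborn agents (CRS game). Their criterion for complete networks contains a clause that does not involve types: a PNE exists whenever the number of players is $1$ modulo $m$. For two strategies and no stubborn agents, Goto and Sano (2026) obtain a similar guarantee on complete multipartite networks with even parts. With more strategies, they study a max-min payoff rather than PNE. Guarantees based only on topology have also been studied for congestion games (Milchtaich, 2006) and for binary games of strategic substitutes, where Neary (2026) shows that bipartiteness is necessary and sufficient. We know of no corresponding classification for CRS games.

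In this paper, we call a network *$m$-robust* if every $m$-strategy CRS game on it has a PNE. Let $K_n$ be the complete network, and let $T_n$ be $K_n$ with a maximum matching removed. For $m\ge3$ and $L\ge1$, the following networks are $m$-robust:

- $K_{mL+1}$;
- $T_{mL+2}$, if $m$ is odd and $L$ is one or even;
- $T_{mL+2}$, if $m$ is even and $L\le3$.

Our main result is that this list contains every connected $m$-robust network with $n\ge2$ nodes, provided that $m\le4$ or $n\ge2500$. In particular, for $m\ge3$ there are infinitely many connected robust networks that are not complete if and only if $m$ is odd. For $m\ge5$ and $n<2500$, our classification is only partial.

Section 2 sets up the model. Section 3 derives necessary conditions for robustness on general networks. Section 4 decides the candidates that remain and states the classification. Section 5 discusses its limits.

## 2. Model

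We use the model of Pei et al. (2026).

- $G=(N,E)$ is a finite simple network with $n$ nodes and minimum degree $\delta$. Node $v$ has neighborhood $N(v)$ and degree $d_v$, and $N[v]=N(v)\cup\{v\}$. We say that $v$ *sees* its neighbors.
- The strategy set is $\{1,\dots,m\}$.
- A *placement* makes each node a conformist, a rebel, or a stubborn agent with a prescribed strategy. Some types may be absent.
- A conformist earns one unit for each neighbor with the same strategy, and a rebel earns one unit for each neighbor with a different strategy. Stubborn agents always play their prescribed strategies.

A profile is thus a PNE when each conformist plays a strategy that it sees most often and each rebel plays one that it sees least often.

**Definition 1.** A network is *$m$-robust*, or simply *robust*, if every placement on it admits a PNE.

A network is robust exactly when all its components are. In Sections 3 and 4, we assume that $G$ is connected, $n\ge2$, and $m\ge3$.

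The *view* of a node is the vector that counts the strategies of its neighbors. Its *stubborn view* counts only stubborn neighbors. A vector is *balanced* if its entries are equal. We write $\mathbf 1$ for the all-ones vector and $e_a$ for the unit vectors. If $\nu_v$ is the number of neighbors that agree with $v$ at a PNE, then

$$\nu_v\ge\lceil d_v/m\rceil\ \text{ for a conformist},\qquad \nu_v\le\lfloor d_v/m\rfloor\ \text{ for a rebel}.\tag{1}$$

Moreover, a rebel with $\nu_v=d_v/m$ has a balanced view.

## 3. Equilibrium analysis: General network structures

### 3.1. Benchmark cases

We use three known results. The first two are Result 2 and Theorem 3 of Pei et al. (2026).

**Result 1.** *A CRS game without conformists has a PNE.*

**Result 2.** *On $K_n$, suppose that there are $c\ge1$ conformists and that the largest number of stubborn agents with a common strategy is $s$. A PNE exists if and only if $s+c>\lceil(n-c-s)/(m-1)\rceil$ or $n\equiv1\pmod m$.*

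It follows that $K_n$ is robust if and only if $n\equiv1\pmod m$. For necessity, take $c=1$ and $s=0$.

The third result is due to Olariu (1988). A *paw* is a triangle with one pendant edge.

**Result 3.** *A connected graph with no induced paw is triangle-free or complete multipartite.*

### 3.2. General cases

Congruences are modulo $m$ unless stated otherwise. For an edge $uv$, put $p(u,v)=|N(u)\setminus N[v]|$, so that $p(u,v)-p(v,u)=d_u-d_v$. Our first lemma extends the local structure $M^*$ of Pei et al. (2026), in which both stubborn views are balanced.

**Lemma 1.** *Let $uv$ be an edge, and let $f,g\in\mathbb Z_{\ge0}^m$ have sums $d_u-1$ and $d_v-1$. Suppose that the* excess *$\sum_a(f_a-g_a)^+$ is at most $p(u,v)$. If $g$ has at least two minimizers and each of them maximizes $f$, then $G$ is not robust.*

*Proof.* The number of common neighbors is $d_u-1-p(u,v)\le\sum_a\min(f_a,g_a)$. We can therefore make all other nodes stubborn so that $u$ and $v$ have stubborn views $f$ and $g$. Let $u$ be a conformist and $v$ a rebel. Every best response of $v$ minimizes $g$ and differs from the strategy of $u$. Such a strategy maximizes $f$, so copying it is the unique best response of $u$. ∎

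**Lemma 2.** *If $G$ is robust, then $\delta\ge m-1$. If in addition some degree is congruent to $1$, then $G=T_n$ and $n\equiv2$.*

*Proof.* Suppose that $d_u\le m-2$. Make $u$ a conformist, its neighbors rebels, and all other nodes stubborn with strategy 1. Each rebel sees at most $d_u+1<m$ strategies, so at a PNE none agrees with $u$. This contradicts (1).

Now let $d_u=mM+1$, so $M\ge1$, and let $v\in N(u)$. Lemma 1 applies with $f=M\mathbf 1$ in each of the following cases.

- If $d_v\ge d_u$, take $g=f+(d_v-d_u)e_3$.
- If $d_v=d_u-1$ and $p(u,v)\ge2$, take $g=f-e_1-e_2+e_3$.
- If $d_v\le d_u-2$, write $d_v-1=ml+r$ with $0\le r<m$. Take the entries of $g$ as equal as possible if $r\le m-2$, and take $g=(l,l,l+2,l+1,\dots,l+1)$ if $r=m-1$. Then $g\le f$, and the excess is $d_u-d_v\le p(u,v)$.

Thus every neighbor $v$ has $p(u,v)=1$ and $p(v,u)=0$. By connectedness $N=N[u]$, and every node other than $u$ has exactly one non-neighbor. ∎

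We next show that adjacent nodes of a robust network have almost the same neighbors.

**Lemma 3.** *Let $G$ be robust with no degree congruent to $1$. For an edge $uv$, put $p=p(u,v)$ and $q=p(v,u)$, and write $d_u=m(M-1)+r$ with $2\le r\le m$.*

*(i) If $p\ge2$, then $d_v\le mM-2$. If $p\ge3$ and $d_u>3M$, then $d_v\le mM-3$.*

*(ii) If $p\ge4$, then $p\le5$, $q+r\le3$, and $d_v\equiv-2$ or $-3$. Consequently $p+q\le6$ on every edge, and $p\le3$ whenever $d_v\ge d_u$.*

*(iii) If $r\ge m-1$, then $d_v\le mM$.*

*Proof.* (i) We have $d_u-1\ge2M$. For $M=1$ this follows from $p\ge2$, and for $M\ge2$ it follows from $d_u-1\ge3(M-1)+1$. Choose $f\le M\mathbf 1$ with $f_1=f_2=M$. If $d_v\ge mM-1$, Lemma 1 applies with $g=M\mathbf 1-e_1-e_2+(d_v-mM+1)e_3$. Under the stronger assumptions we may also take $f_3=M$, and then $g=M\mathbf 1-e_1-e_2-e_3$ excludes $d_v=mM-2$.

(ii) Part (i) and $\delta\ge m-1$ give $M\ge2$. Put $\ell=\min(M,\lfloor p/2\rfloor)\ge2$. Take $f_1=f_2=M$ and the other entries of $f$ as equal as possible. These entries are $M$ or $M-1$, except for a single entry $M-2$ when $r=2$.

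Suppose that $d_v\ge m(M-\ell+1)-1$. Start from
$$g=(M-\ell,\,M-\ell,\,M-\ell+1,\dots,M-\ell+1).$$
Raise the entries with $a\ge3$ one unit at a time until the sum is $d_v-1$, choosing an entry with $g_a<f_a$ whenever there is one. If finally $g_a\ge f_a$ for all $a\ge3$, the excess is $2\ell\le p$. Otherwise no entry was raised above $f_a$, and the excess equals $d_u-d_v+\sum_a(g_a-f_a)^+$. The last sum is zero unless $\ell=r=2$. In that case it is 1, and $d_u-d_v\le3$. So the excess is always at most $p$, and Lemma 1 gives a contradiction.

Hence $d_v\le m(M-\ell+1)-2$. Since $d_v\ge m-1$, we have $\ell<M$, so $\ell=\lfloor p/2\rfloor$ and
$$2\ell+1\ \ge\ p\ =\ q+d_u-d_v\ \ge\ q+r+2+m(\ell-2).$$
For $\ell\ge3$, this forces $\ell=m=3$ with equality throughout. Then $d_v\equiv-2\equiv1$, which is excluded. Thus $\ell=2$, which gives $p\le5$, $q+r\le3$, and $m(M-1)-3\le d_v\le m(M-1)-2$.

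(iii) Suppose not, so that $d_v\ge mM+2$. Put $\beta=m-r+1\in\{1,2\}$. If $\beta\le M$, Lemma 1 applies with $f=M\mathbf 1-\beta e_3$ and $g=M\mathbf 1+(d_v-1-mM)e_3$.

The remaining case is $d_u=m-1$. Part (ii), applied to $vu$, gives $q\le3$, so $d_v=m+2$. Choose $w\in N(v)\setminus N[u]$. Make $v$ a conformist, $u$ and $w$ rebels, and all other nodes stubborn, with distinct strategies on the $m$ stubborn neighbors of $v$. Let $P$ be the set of strategies of those among these $m$ nodes that $w$ does not see.

We give all nodes outside $N[v]$ one common strategy. If $P=\emptyset$, it is arbitrary. If $|P|\ge2$, it avoids two given members of $P$. If $|P|=1$, it is the member of $P$. In this last case $w$ has a neighbor outside $N[v]$, since otherwise $d_w=m$ and the case $\beta=1$ applies to $wv$.

In each case the stubborn view of $w$ has at least two minimizers, so $w$ disagrees with $v$ at a PNE. So does $u$, by (1). But $v$ must copy one of them. ∎

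These lemmas settle four residues of the minimum degree, for networks of any size.

**Theorem 1.** *Let $G$ be robust with $\delta\equiv-1,0,1$, or $2$. Then $G$ is complete, or $G=T_n$ with $n\equiv2$, or $G$ is $K_n$ minus a nonempty matching with $n\equiv1$.*

*Proof.* By Lemma 2, we may assume that no degree is congruent to 1.

*Case 1: $\delta\in\{mM-1,mM\}$.* By Lemma 3(iii) and connectedness, all degrees lie in this set. Lemma 3(i) then gives $p(u,v)\le1$ for all adjacent $u,v$. So $G$ has no induced paw and no induced $K_{1,3}$. By Result 3 and $\delta\ge2$, it is a ring or a complete network minus a matching. A ring with one conformist and otherwise rebels has no PNE, by (1). If the matching is nonempty, then $\delta=n-2$. So either $n\equiv1$, or $n\equiv2$ and $G$ is regular, in which case $G=T_n$.

*Case 2: $\delta=mL+2$ and $m\ge4$.* (For $m=3$, this residue falls under Case 1.) Here $L\ge1$. Make a node $u$ of degree $\delta$ a conformist, two of its neighbors $v,v'$ rebels, and all other nodes stubborn, so that $u$ has stubborn view $L\mathbf 1$. Then $u$ must copy a rebel. We arrange that neither rebel can agree with $u$ at a PNE.

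If $N(u)$ is a clique, give strategy 1 to all nodes outside $N[u]$. The stubborn view of each rebel has at least three minimizers, while the rebel has only two non-stubborn neighbors. This suffices.

Otherwise choose $v,v'$ nonadjacent, so that two minimizers suffice. Put $P=N(u)\setminus(N[v]\cup\{v'\})$ and $Q=N(v)\setminus N[u]$, and define $P',Q'$ symmetrically. Since $d_v\ge d_u$, we have $|Q|>|P|$, and Lemma 3(ii) gives $|P|\le2$. The same holds for $P',Q'$. Give distinct strategies to the nodes of $P\cup P'$, and identify these nodes with their strategies.

The nodes outside $N[u]$ will use a set $Z$ of at most two strategies. The stubborn view of $v$ has at least two minimizers if either

- (a) $|P|=2$ and $P\cap Z=\emptyset$, or
- (b) every strategy of $P$ occurs on $Q$.

If $|P\cup P'|\le2$, take a two-element set $Z\supseteq P\cup P'$, and use both strategies on each of $Q,Q'$ that has at least two nodes. This gives (b) for both rebels. Otherwise we may assume $|P'|=2$. If $P\cap P'=\emptyset$, take $Z=P$ and arrange (b) for $v$, while (a) holds for $v'$. If $P\cap P'\ne\emptyset$, then $|P|=2$ and $|P\cup P'|=3$, and letting $Z$ consist of a fourth strategy gives (a) for both. Thus Case 2 cannot occur. ∎

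### 3.3. Large networks

We now exclude the other residues on large networks. Throughout this subsection, suppose for a contradiction that

$$G\text{ is robust},\qquad n\ge2500,\qquad \delta=mL+j,\qquad 3\le j\le m-2.\tag{2}$$

Then $m\ge5$. By Lemma 2, $L\ge1$ and no degree is congruent to 1. Let $H$ be the complement of $G$, and let $k_v=n-1-d_v$ be the degree of $v$ in $H$. Call two nodes *far* if their $H$-distance is at least 3. Far nodes $y,w$ are adjacent in $G$ and satisfy $p(y,w)=k_w$.

**Lemma 4.** *Let $0\le k\le3$ and $n-1-k=ml+r$, where $1\le r<m$. If $r\le l$ or $k=0$, then there are no $r+1$ pairwise far nodes of $H$-degree $k$.*

*Proof.* Otherwise make one of them a conformist, the other $r$ rebels, and everyone else stubborn. Use the strategies $1,\dots,k$ on each of their disjoint $H$-neighborhoods. Since $r\le l$ or $k=0$, this extends to a placement in which the conformist has stubborn view $l\mathbf 1$. Each rebel then has the same stubborn view. The conformist must copy a rebel, and that rebel violates (1). ∎

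**Lemma 5.** *The graph $H$ has maximum degree at most 3. Every node satisfies $mL<d_v\le m(L+1)$, with equality on the right only if $k_v=0$.*

*Proof.* By Lemma 3(ii), the closed neighborhoods of two nodes at $G$-distance $t$ have symmetric difference of size at most $6t$. Let $x$ have the maximum degree $\Delta$ in $G$. A node at distance 3 from $x$ would give $\Delta+\delta+2\le18$. As $\delta\ge m+3\ge8$, this forces $G$ to be 8-regular and $m=5$. But then Lemma 3(i) gives $p\le2$ on all edges, which replaces 18 by 12. Hence all nodes are within distance 2 of $x$.

Each neighbor of $x$ has at most three neighbors outside $N[x]$. So $n\le1+4\Delta$, and $\Delta\ge625$. Each non-neighbor of $x$ sees at least $\Delta-11$ nodes of $N(x)$. Thus $k_x(\Delta-11)\le3\Delta$, which gives $k_x\le3$. Consequently $k_v\le15$ for all $v$.

Suppose that $k_w\ge4$. At least $n-226$ nodes $y$ are far from $w$. By Lemma 3(ii), each has $d_y=ml+r$ with $r\ge2$ and $k_y+r\le3$. If $k_y=1$, then $r=2$, and $l\ge2$ because $d_y\ge m+3$. More than 1000 of these nodes have the same degree, and each has at most 16 nodes within $H$-distance 2. So four of them are pairwise far, contrary to Lemma 4.

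It follows that $d_v\le\delta+3\le m(L+1)+1$ for all $v$, and the last value is excluded. Put $M=L+1$, and suppose that $d_y=mM$ and $k_y\ge1$. Since $n-4\le\delta\le mM-2$, we get $n=mM+2$, $k_y=1$, and $k_w=3$ for some $w$. No node has $H$-degree 0, as its degree would be congruent to 1.

Now let $y'$ be any node of $H$-degree 1, and let $x$ be far from $y'$. Then $p(y',x)=k_x$ and $d_x=mM+1-k_x$, so Lemma 3(i) gives $k_x=1$. Choose a node far from both $y$ and $w$, and apply this observation twice. We obtain $k_w=1$, a contradiction. ∎

Call a node *full* if its degree is $m(L+1)$. Call a cycle of $H$ *short* if it has length 3 or 4.

**Lemma 6.** *Every edge of $H$ lies on a short cycle or is a component of $H$.*

*Proof.* Suppose that $uw$ is a counterexample, and that $w$ has a second $H$-neighbor $u'$. Then $uu'$ is not an edge of $H$. Put $K=\{u,w\}$ if $L=1$, and $K=\{u,w,u'\}$ if $L\ge2$.

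Choose nodes $y_1,\dots,y_L$ at $H$-distance at least 5 from $K$ and from one another. For $m\ge50$, a greedy choice works, because an $H$-ball of radius 4 has at most 46 nodes and $46(L+2)\le46n/50+92<n$. For $m\le49$, we have $L\ge50$. Balls of radius 2 have at most 10 nodes, so Lemmas 4 and 5 allow at most 480 nodes of each $H$-degree 1, 2, 3. We can then choose among the at least $n-1440\ge n/5\ge L$ isolated nodes of $H$.

Make $K\cup\{y_1,\dots,y_L\}$ conformists and everyone else rebels, and take a PNE. A *class* is the set of players that use a given strategy. By (1), each conformist sees at least $L+1$ members of its class.

Each rebel sees at most $L$ members of its class. Indeed, an exception would be a full rebel with a balanced view. Its class would have size $L+2$ and all other classes size $L+1$. Both $u$ and $w$ would then lie in its class, and $u$ would see only $L$ members.

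Call a class *large* if it has maximum size among the classes that contain a conformist. Write this size as $L+1+\varepsilon$, where $\varepsilon\ge1$. For a large class $X$, the best-response conditions give two facts.

- (a) Every rebel in $X$ has at least $\varepsilon$ $H$-neighbors in $X$.
- (b) Every conformist outside $X$ has an $H$-neighbor in $X$. It has at least two unless its own class is large.

Let $Z_i$ be the $H$-ball of radius 2 about $y_i$. These balls are disjoint.

*Claim 1. If a large class $X$ omits some $y_i$, then it omits only one. It contains exactly one member of $K$, this member is $H$-adjacent to the other members, and their classes are also large.*

For each omitted $y_i$, (b) and (a) give $|X\cap Z_i|\ge1+\varepsilon$. By (b), $X$ also contains a node $x$ within $H$-distance 1 of $K$. If $t$ of the $y_i$ are omitted, then $|X|\ge L+t\varepsilon+1$. So $t=1$, and $x$ is the only member of $X$ outside the balls $Z_i$. It has no $H$-neighbor in $X$, so $x\in K$ by (a). The other members of $K$ have no $H$-neighbor in $X\setminus\{x\}$, and (b) completes the claim.

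*Claim 2. If a large class $X$ contains every $y_i$, then $L\ge2$ and $X=\{y_1,\dots,y_L,u,u'\}$.*

Suppose that $X\cap K=\emptyset$. By (b), $u$ and $w$ have $H$-neighbors $v$ and $v'$ in $X$. The rebel $v$ sees all the $y_i$, and hence no other member of $X$. So $v'$ equals $v$ or is $H$-adjacent to it, and $uw$ lies on a short cycle. Thus $X$ meets $K$.

Suppose that some $x\in X\cap K$ sees a rebel $v\in X$. Then $v$ must be $H$-adjacent to some $y_i$. It sees $x$ and the other $L-1$ nodes $y_{i'}$, and hence no other member of $X$. In particular, $X\cap K=\{x\}$. So $y_i$ must see a rebel $v'\in X$, and $v'$ is $H$-adjacent to $v$. Then $v'$ lies in $Z_i$ and sees $x,y_1,\dots,y_L$, which is too many.

Therefore each member of $X\cap K$ sees no rebel in $X$, and must see another member of $X\cap K$. This forces $L\ge2$ and $X\cap K=\{u,u'\}$. A rebel in $X$ would be $H$-adjacent to both $u$ and $u'$, closing a short cycle through $uw$. The claim follows.

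Let $L\ge2$. In the situation of Claim 2 we have $\varepsilon=1$, so the class of $w$ is large and omits all the $y_i$, contrary to Claim 1. Hence Claim 1 applies to every large class, and each of them meets $K$ exactly in $w$. But Claim 1 also says that the class of $u$ is large, a contradiction.

Let $L=1$. By Claim 2, the class of $y_1$ is not large. By Claim 1, $u$ and $w$ lie in two different large classes. Then (b) gives $k_{y_1}\ge4$, a contradiction. ∎

The short cycles now allow us to cut off a set of the required size along only a few edges of $H$.

**Theorem 2.** *A connected robust network with $n\ge2500$ has $\delta\equiv-1,0,1$, or $2$.*

*Proof.* Assume (2). We will choose a set $J$ of $n-mL$ nodes and a conformist $u\in J$. The set $W=N\setminus J$ is stubborn, with $L$ agents on each strategy. The set $B$ of $H$-neighbors of $u$ in $J$ is also stubborn, and the rest of $J$ are rebels.

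By (1), $u$ agrees with some rebel at any PNE. So there is no PNE if the following holds:

$(*)$ Every rebel sees at least $L$ stubborn agents of each strategy, and every full rebel sees at least $L+2$ of some strategy.

List the components of $H$ with the isolated nodes last. Let $U$ be the union of the longest initial segment with $|U|\le n-mL$, and put $\tau=n-mL-|U|$.

If $\tau=0$, take $J=U$, let $u$ have the largest $H$-degree in $J$, and let all of $B$ play 1. Every rebel sees all of $W$. If some rebel is full, then $n=m(L+1)+1$ and $J$ contains all non-isolated nodes of $H$. In that case $|B|=n-1-\delta\ge2$. Thus $(*)$ holds.

Let $\tau\ge1$, and let $F$ be the next component. Then $|F|>\tau$, and $U\cup F$ has no full node. Let $k$ be the largest $H$-degree in $F$. If $\tau\le k+1$, let $J$ consist of $U$, a node $u\in F$ of $H$-degree $k$, and $\tau-1$ of its $H$-neighbors. Again every rebel sees all of $W$. By Lemma 6, a component with $k\le2$ is an edge or a short cycle, so it is covered by this case.

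It remains to treat $k=3$ and $\tau\ge5$. Call a nonempty set $D\subseteq F$ *good* if each of its nodes has at least two $H$-neighbors in $D$, and at most four $H$-edges leave $D$. Each node of a good set is on at most one leaving edge. The node set of a short cycle is good, so we can take a largest good set $D$ with $|D|<\tau$.

Choose an $H$-edge $ux$ with $u\in D$ and $x\notin D$, and a short cycle through it. The cycle returns to $D$ along an edge $x'u'$ with $u'\ne u$, where $x'$ equals $x$ or follows it on the cycle. Passing to $D\cup\{x,x'\}$ removes at least two leaving edges and creates at most two, so this set is good. By maximality, either $\tau=|D|+1$, or $\tau=|D|+2$ and $x'\ne x$. Accordingly, take
$$J=U\cup D\cup\{x\}\qquad\text{or}\qquad J=U\cup D\cup\{x,x'\}.$$
We have $B=\{x,b,b'\}$, where $b$ is the other neighbor of $u$ on the cycle. If $x'\ne x$, then $u'=b$.

Neither $ux$ nor $u'x'$ joins a rebel to $W$. So at most two rebels $v_1,v_2\in D$ fail to see all of $W$, and each misses exactly one node of $W$. They both see $x$. They are not on the cycle, so $b$ is $H$-adjacent to at most one of them. We can therefore assign to them distinct members of $\{x,b\}$ that they see.

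The only other rebel that can miss a node of $W$ is $x'$, in the second choice of $J$. Its $H$-neighbors are then that node, $x$, and $b$, so it sees $b'$. Assign $b'$ to it.

Finally, give each assigned member of $B$ the strategy of the node of $W$ that its rebel misses. Then $(*)$ holds, which contradicts robustness. ∎

## 4. Equilibrium analysis: Special network structures

The remaining candidates are complete networks with a matching removed. We call the two ends of a removed edge *partners*.

### 4.1. Complete network minus a matching, with $n\equiv1$

**Theorem 3.** *Removing a nonempty matching from $K_{mM+1}$ gives a network that is not robust.*

*Proof.* Make two partners $x,y$ conformists. List the other nodes with partners consecutive, and make the first $m-1$ of them rebels. Make the rest stubborn, with $M-1$ agents on each strategy. At most one rebel has a stubborn partner.

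At a PNE, each of $x,y$ agrees with at least $M$ neighbors, and hence with a rebel. By (1), a rebel agrees with at most $M-1$ neighbors if it has a partner, and with at most $M$ otherwise. If $x$ and $y$ use the same strategy, a rebel on that strategy exceeds its bound. So they use different strategies, each played by at least $M+1$ nodes.

A rebel without a partner cannot use either strategy, because it would agree with at least $M$ neighbors and have an unbalanced view. A rebel with a partner can use one of them only if that partner is stubborn. We would need two such rebels, a contradiction. ∎

### 4.2. Complete network minus a maximum matching, with $n\equiv2$

**Theorem 4.** *For $L\ge1$, the network $T_{mL+2}$ is robust if and only if (i) $m$ is odd and $L$ is one or even, or (ii) $m$ is even and $L\le3$.*

*Proof.* Nodes with a partner have degree $mL$. If $n=mL+2$ is odd, there is one node $z$ without a partner, of degree $mL+1$. Let $c$ be the number of conformists, $s_a$ the number of stubborn agents with strategy $a$, and $\chi_a$ the total number of players on $a$.

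*Sufficiency.* By Result 1, we may assume $c\ge1$.

*Case 1: $\max_a s_a+c\ge L+2$.* We fix the conformists and then optimize over the rebels, as in the partial potential method of Zhang et al. (2018). Put all conformists on a strategy $a$ that maximizes $s_a$. If $c=1$ and the conformist has a stubborn partner, choose a maximizer different from the partner's strategy when possible. Among the non-rebels, each conformist now sees $a$ at least $L$ times, and at least as often as any other strategy.

Assign the rebels so as to minimize $\sum_b\chi_b^2$ and, subject to this, to maximize the number of agreeing partners. If a rebel plays $b$, then $\chi_b\le\chi_{b'}+1$ for all $b'$. It can gain by moving to $b'$ only if equality holds and its partner plays $b'$, which the second criterion excludes. Moreover $\chi_b\le L$, since otherwise the totals would add up to at least $mL+3$. So the conformists also play best responses.

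*Case 2: $s_a+c\le L+1$ for all $a$.* Consider two patterns.

- (A) One strategy $a$ has total $L+2$, and the others have total $L$. All conformists play $a$. Every rebel on $a$ has a partner on $a$.
- (B) Two strategies $a,b$ have total $L+1$, and the others have total $L$. Every conformist has a partner, and the two play $a$ and $b$ in some order. Every rebel on $a$ or $b$, other than $z$, has a partner on $a$ or $b$.

Both patterns are PNE. A rebel on a strategy with total $L$ sees it at most $L-1$ times and sees every other strategy at least $L-1$ times. Any other rebel sees its own strategy at most $L$ times and every other strategy at least $L$ times. A conformist sees its own strategy at least $L$ times and every other strategy at most $L$ times.

Since all $s_a\le L$, it is enough to fill the one or two special strategies correctly. The remaining rebels then bring the other totals to exactly $L$.

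Let $\rho_a$ count the rebels whose partner is stubborn on $a$, and let $\rho$ count those whose partner is a conformist. Let $\pi$ be the number of pairs of rebel partners. Put $\zeta=1$ if $z$ exists and is a rebel, and $\zeta=0$ otherwise. With $t_a=s_a+\rho_a$ and $h=c+\rho+2\pi$, we have
$$\sum_a t_a=mL+2-h-\zeta.\tag{3}$$

Pattern (A) needs $L+2-s_a-c$ rebels on $a$, drawn from $\rho+\rho_a$ individuals and $\pi$ pairs. If it is unattainable for every $a$, then each $a$ satisfies at least one of the conditions
$$\text{(I)}\ \ t_a\le L+1-h,\qquad\qquad\text{(II)}\ \ \rho=\rho_a=0\ \text{ and }\ s_a+c\equiv L+1\pmod2.$$
Either condition implies $t_a\le L+1-c$.

Suppose that some $a$ satisfies (I). Then (3) gives $1-\zeta\le-(m-1)(c-1)$. Hence $\zeta=c=1$, $t_a=L+1-h$, and $t_b=L$ for $b\ne a$. Let each rebel with a stubborn partner copy that partner, and let all other rebels except $z$ play $a$. Every strategy now has $L$ players. Let $z$ copy the conformist's partner, and give the conformist any other strategy. This is pattern (B).

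Otherwise every $a$ satisfies (II), and (3) gives $\zeta\equiv m+(m+1)c\pmod2$.

- If $m$ is odd, then $\zeta=1$, so $L$ is odd. Condition (i) gives $L=1$, and hence $c\le2$.
- If $m$ is even, then $z$ does not exist and $c$ is even. By condition (ii), either $c=2$, or $c=4$ and there are no stubborn agents.

In each case, every conformist has a non-rebel partner, and the stubborn partners of conformists use strategies from some two-element set $\{a,b\}$. Assign the conformists as (B) requires. Neither total exceeds $L+1$. The number of places left on $a$ and $b$ is $2L+2-s_a-s_b-c$. It has the parity of $c$ and is at most $2\pi+\zeta$. Fill these places with pairs of rebel partners, together with $z$ if $c$ is odd. This is again pattern (B).

*Necessity.* If neither (i) nor (ii) holds, choose the following numbers.

| Case | $c$ | Stubborn agents |
|---|---|---|
| $m$ odd, $L\ge3$ odd | 3 | $s_a=1$ for all $a$ |
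| $m$ even, $L\ge4$ even | 4 | $s_a=1$ for all $a$ |
| $m$ even, $L\ge5$ odd | 4 | $s_1=s_2=s_3=2$, and $s_a=0$ otherwise |

Give the conformists stubborn partners with at least three different strategies. Make the other stubborn agents partners of one another, and make all remaining nodes rebels. For every $a$, we have $s_a+c\le L+1$ and $s_a+c\equiv L+1\pmod2$.

Take a PNE, and suppose that $\chi_a\ge L+2$. Then some rebel plays $a$. By (1), $\chi_a=L+2$, and every rebel on $a$ has its partner on $a$ and a balanced view. All other totals are therefore $L$, so by (1) all conformists play $a$. This gives $s_a+c\equiv L+2\pmod2$, a contradiction.

Hence all totals are at most $L+1$, and at least two equal $L+1$. Each conformist plays a strategy with total $L+1$ and sees it at most $L$ times. So every other strategy with total $L+1$ must be played by its partner. There are thus exactly two such strategies, and they include the strategies of all partners of conformists. This contradicts the placement. ∎

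### 4.3. The classification

**Theorem 5.** *Let $m\ge3$, and let $G$ be a connected network with $n\ge2$ nodes. Assume that $m\le4$, or $n\ge2500$, or $\delta\equiv-1,0,1,2\pmod m$. Then $G$ is $m$-robust if and only if, for some $L\ge1$, one of the following holds:*

*(i) $G=K_{mL+1}$;*

*(ii) $G=T_{mL+2}$, $m$ is odd, and $L$ is one or even;*

*(iii) $G=T_{mL+2}$, $m$ is even, and $L\le3$.*

*Proof.* *Sufficiency.* This follows from Results 1 and 2 and Theorem 4.

*Necessity.* The condition on $\delta$ is automatic for $m\le4$, and it follows from Theorem 2 for $n\ge2500$. Theorem 1 then leaves three possibilities, which are decided by Result 2, Theorem 4, and Theorem 3, respectively. ∎

**Corollary 1.** *The connected non-complete 3-robust networks are $T_5$ and $T_{6k+2}$ for $k\ge1$. The connected non-complete 4-robust networks are $T_6$, $T_{10}$, and $T_{14}$. For $m\ge3$, there are infinitely many connected non-complete $m$-robust networks if and only if $m$ is odd.*

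## 5. Discussion

### 5.1. Concluding remarks

With at least three strategies, a large connected network guarantees an equilibrium only if every player sees all but at most one of the others and has degree divisible by $m$. Adding links does not always help. The network $K_{mL+1}$ loses the guarantee when one edge is removed, whereas $K_{mL+2}$ lacks it and can gain it when a maximum matching is removed.

### 5.2. Future studies

First, Theorem 5 leaves open the networks with $m\ge5$, $n<2500$, and $\delta\bmod m\in\{3,\dots,m-2\}$. Robustness requires $m\le n$ by Lemma 2, so there are only finitely many undecided pairs $(G,m)$. We do not know whether any of them is robust.

Second, the classification fails for two strategies, since every ring whose length is divisible by four is 2-robust. Without stubborn agents, the repeating pattern $1,1,2,2$ gives everyone a balanced view. Otherwise, start at a stubborn agent and go around the ring, letting each conformist copy its predecessor and each rebel oppose it. Describing all 2-robust networks remains open.

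Finally, most of our obstructions use stubborn agents. It would be interesting to know which networks guarantee an equilibrium when only conformists and rebels are allowed.

## References

Arditti, L., Como, G., Fagnani, F., Vanelli, M., 2021. Equilibria and learning dynamics in mixed network coordination/anti-coordination games. arXiv:2109.12692.

Cao, W., Sánchez, A., Zhang, B., 2026. Network games with heterogeneous players. arXiv:2607.05932.

Cao, Z., Yang, X., 2014. The fashion game: Network extension of matching pennies. Theoretical Computer Science 540–541, 169–181.

Goto, Y., Sano, Y., 2026. The fashion game on complete multipartite graphs. arXiv:2612.25267.

Milchtaich, I., 2006. The equilibrium existence problem in finite network congestion games. In: Internet and Network Economics, Lecture Notes in Computer Science 4286, 87–98.

Neary, P.R., 2026. When are complements and substitutes dual? arXiv:2610.39844.

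Olariu, S., 1988. Paw-free graphs. Information Processing Letters 28, 53–54.

Pei, S., Cao, W., Zhang, B., 2026. Equilibria in heterogeneous multi-strategy network games. arXiv:2607.10997.

Zhang, B., Cao, Z., Qin, C.-Z., Yang, X., 2018. Fashion and homophily. Operations Research 66, 1486–1497.
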